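# Sample Complexity of Forecast Aggregation under Partial Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal learns to combine the Bayesian forecasts of $n$ experts, each with $m$ possible signals, from past forecasts and outcomes of a binary event. Lin and Chen showed that excess squared loss $\varepsilon$ requires between $\tilde\Omega(m^{n-2}/\varepsilon)$ and $\tilde O(m^n/\varepsilon^2)$ samples in general, and far fewer for conditionally independent experts. They asked what happens between these extremes. We answer this for every assumption of the form "each of these groups of experts is conditionally independent". For $\varepsilon$ below an explicit threshold, the sample complexity at confidence $1-\delta$ is $\Theta((d+\log(1/\delta))/\varepsilon)$, where $d$ is the sum of $(m-1)^{|A|}$ over the groups $A$ not assumed independent. We also find the leading constant for general distributions: $(1+o(1))\,m^n/(4\varepsilon)$ samples are necessary and sufficient. For large $n$, the same number is needed even if every $(1-1/m-\beta)n$ experts are conditionally independent, for any fixed $\beta>0$.

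## 1 Introduction

Imagine that a company asks twenty analysts how likely a product is to ship on time. It has records of their earlier forecasts and of what happened, and wants to learn how to combine their answers. If the analysts' evidence is independent given the outcome, a product formula is optimal and few records are needed. But suppose the company knows only that any two analysts are independent, or any five. Does this help?

Lin and Chen [LC23] introduced the sample complexity of this task. Their main theorem concerns $n$ arbitrarily correlated experts with $m$ signals each. It bounds the number $T$ of samples needed to come within $\varepsilon$ of the optimal squared loss with probability $1-\delta$:
$$\Omega\Big(\frac{m^{n-2}+\log(1/\delta)}{\varepsilon}\Big)\le T\le O\Big(\frac{m^n+\log(1/\delta)}{\varepsilon^2}\Big).$$
For conditionally independent experts they proved a bound of $\tilde O(1/\varepsilon^2)$, and they left intermediate models open. We ask:

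> *How much independence among the experts does it take to reduce the number of samples?*

**Main results.** An *independence pattern* $\Sigma$ lists the groups of experts whose signals are assumed mutually independent given the outcome. Let
$$d=\sum_{A\subseteq[n]:\ A\notin\Sigma}(m-1)^{|A|}.$$

1. For every pattern, $O((d+\log(1/\delta))/\varepsilon)$ samples suffice. This is tight up to an absolute constant when $\delta\le c$ and $\varepsilon\le c/\log(em^n/d)$, or $\varepsilon\le c$ if $d=0$. (Theorem 4.1.)
2. For general distributions, the sample complexity is $(1+o(1))\,m^n/(4\varepsilon)$ as $m^n\to\infty$ and $\varepsilon\to0$. The same formula holds for all patterns with $d/m^n\to1$. (Theorem 5.1.)

If every $k$ experts are conditionally independent, then $d=m^n\Pr[\mathrm{Bin}(n,1-1/m)>k]$, so there is a threshold at $k=(1-1/m)n$. Take many experts with ten signals each. Knowing that any 89% of them are independent saves a vanishing fraction of the samples. Knowing that any 91% are independent saves an exponential factor.

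Thus we close both gaps in the main theorem of [LC23], identify its constant, and show that its conclusion holds on a much smaller family of distributions.

**Overview of the proofs.** Given the outcome, the distribution of signals is the product of its marginals plus a vector in a $d$-dimensional space $V$.

For the lower bound, we hide the optimal aggregator in $V$. The usual construction with independent signs on disjoint blocks does not reach all $d$ dimensions. We instead draw a Gaussian vector in $V$ and project it onto a set of admissible perturbations. The projection moves the vector little and cannot increase Fisher information, so the sharp constant survives.

For the upper bound, we show that the distributions obeying $\Sigma$ are locally close to an affine space, even near the boundary of the simplex. This controls their Hellinger covering numbers. A further difficulty is that $d$ can be much smaller than $n$, and then we cannot afford to estimate every expert's marginal. In that case the reports confine almost all of the marginals to a single line.

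### 1.1 Related Works

**Forecast aggregation.** Our model is that of [LC23]. We use their $\Omega(\log(1/\delta)/\varepsilon)$ lower bound and two of their ideas: making signals recoverable by slightly tilting fixed marginals, and fitting one parameter in Bordley's product formula [Bor82]. Babichenko and Garber [BG21] study a different intermediate model, based on shared evidence.

**Learning conditional probabilities.** For general distributions, the order $m^n/\varepsilon$ of the upper bound follows, up to logarithms, from results that ignore the experts' Bayesian structure. Calibeating [FH23, CHJL26] gives regret $O(m^n\log T)$. For known alphabets, Louati's Kullback–Leibler bound [Lou26] gives $O((m^n+n\log m\log(1/\delta))/\varepsilon)$ samples. These upper bounds gain nothing from partial independence, and the accompanying lower bounds do not concern Bayesian experts. Our contributions are the range between the two extremes and the leading constant.

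**Independence models and techniques.** Distributions obeying a pattern are studied in algebraic statistics as *marginal independence models* [Kir07, BPS21], and Fact 3.1 is a form of their known parametrization. We estimate them by the method of Le Cam and Birgé [LeC86, Bir83]. Compton et al. [CLMQZ26] bound the local Hellinger entropy of mixtures by a volume argument; Lemma A.1 is a version for approximately affine sets. The lower bound adapts the proof of the van Trees inequality [GL95]. Projecting a Gaussian onto an intersection of slabs is familiar from discrepancy theory [Rot17].

## 2 Model

### 2.1 Forecast Aggregation

Let $n,m\ge2$ and $N=m^n$. An outcome $\omega\in\{0,1\}$ and signals $s\in[m]^n$ are drawn from an unknown distribution $P$. Write $p_\omega=P(\omega)$. Expert $i$ reports $r_i=P(\omega=1\mid s_i)$, and $r=(r_1,\dots,r_n)$.

An *aggregator* is a function $f:[0,1]^n\to[0,1]$. The loss $\mathbb E(f(r)-\omega)^2$ is minimized by $f^*(r)=P(\omega=1\mid r)$, and the excess loss of $f$ equals $\mathbb E(f-f^*)^2$. We call $f$ *$\varepsilon$-optimal* if this is at most $\varepsilon$.

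### 2.2 Sample Complexity under an Independence Pattern

**Definition 2.1.** An *independence pattern* is a family $\Sigma$ of subsets of $[n]$ that contains all singletons and is closed under taking subsets. Let $\mathcal D_\Sigma$ be the set of distributions on $[m]^n$ under which $(s_i)_{i\in A}$ are mutually independent for every $A\in\Sigma$. Let $\mathcal P_\Sigma$ be the set of $P$ with $P(\cdot\mid\omega)\in\mathcal D_\Sigma$ whenever $p_\omega>0$.

The principal knows $n,m,\Sigma$ and sees i.i.d. copies of $(r,\omega)$. She sees no signals and is not told which report values are possible. The *sample complexity* $T_\Sigma(\varepsilon,\delta)$ is the least number of samples from which some possibly randomized procedure finds an $\varepsilon$-optimal aggregator with probability at least $1-\delta$, for every $P\in\mathcal P_\Sigma$.

The *$k$-wise* pattern consists of all sets of size at most $k$. The case $k=1$ allows every distribution, and we then write $T_{\rm all}$. The case $k=n$ is conditional independence.

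With $d$ as above, let $\Lambda=\log(eN/d)$ if $d\ge1$ and $\Lambda=1$ if $d=0$. If $d\ge1$ then $[n]\notin\Sigma$, so $d\ge(m-1)^n$. Hence $\Lambda\le1+n/(m-1)$ always. Logarithms are natural, and constants are absolute unless a dependence is indicated.

## 3 Preliminaries

**Hellinger distance.** For nonnegative vectors let $H(x,y)=\|\sqrt x-\sqrt y\|_2$. The function $H^2$ is jointly convex, is at most $\|x-y\|_1$, and does not increase under marginalization. For distributions, $\frac12\|x-y\|_1\le H(x,y)\le\sqrt2$.

The quantity $1-H^2/2$ is multiplicative over products. So product distributions $Q,Q'$ satisfy
$$H^2(Q,Q')\le\sum_iH^2(Q_i,Q_i'),\qquad \sum_iH^2(Q_i,Q_i')\le2H^2(Q,Q')\ \text{ if }H(Q,Q')\le1.\tag{1}$$
Let $X,Y$ be distributions of a pair with first marginals $X_1,Y_1$, and let $Y=Y_1K$ for a conditional distribution, or *kernel*, $K$. Then
$$H(X,X_1K)\le H(X,Y)+H(Y_1,X_1)\le2H(X,Y).\tag{2}$$

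**The space of interactions.** Give functions on $[m]^n$ the $L^2$ norm $\|\cdot\|$ of the uniform distribution. Let $V$ be the space of $h:[m]^n\to\mathbb R$ whose marginal on each $A\in\Sigma$, obtained by summing out the other coordinates, is zero. A distribution $D$ with marginals $D_i$ lies in $\mathcal D_\Sigma$ exactly when $D-\bigotimes_iD_i\in V$.

**Fact 3.1.** *$V$ has an orthonormal basis $\phi_1,\dots,\phi_d$ with $\sum_j\phi_j(s)^2=d$ for all $s$.*

*Proof.* Take an orthonormal basis $e_0=1,e_1,\dots,e_{m-1}$ of functions on $[m]$. Then $\sum_{j\ge1}e_j^2\equiv m-1$. The $A$-marginal of $h$ vanishes exactly when $h$ is orthogonal to every product $\prod_ie_{a_i}(s_i)$ with $\{i:a_i\ne0\}\subseteq A$. So the products with $\{i:a_i\ne0\}\notin\Sigma$ form the required basis. ∎

**Known results.** Besides the Chernoff, Hoeffding and Bernstein inequalities, we use the following.

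- **(K1)** [LeC86, Bir83] If two convex sets of distributions on a finite set are at $H$-distance at least $\ell$, some test on $M$ samples distinguishes them with both worst-case error probabilities at most $e^{-M\ell^2/2}$.
- **(K2)** [Šid67] A centered Gaussian vector satisfies $\Pr[\forall j:|g_j|\le t]\ge\prod_j\Pr[|g_j|\le t]$.
- **(K3)** [Tal96] If $g\sim\mathcal N(0,\tau^2I)$ and $B$ is closed, then $\mathbb E\,\mathrm{dist}(g,B)^2\le2\tau^2\log(1/\Pr[g\in B])$. This is the transportation inequality applied to the Gaussian conditioned on $B$.
- **(K4)** [LC23, Theorem 5.2 and its proof] For every $n\ge2$ and all $\varepsilon,\delta$ below an absolute constant, conditionally independent experts with two signals require $\Omega(\log(1/\delta)/\varepsilon)$ samples.

## 4 Sample Complexity for Partially Independent Distributions

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for all $n,m\ge2$, every pattern $\Sigma$, and all $\varepsilon\in(0,1)$, $\delta\in(0,1/2]$,*
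$$T_\Sigma(\varepsilon,\delta)\le C\,\frac{d+\log(1/\delta)}{\varepsilon}.$$
*If moreover $\delta\le c$ and $\varepsilon\le c/\Lambda$, then*
$$T_\Sigma(\varepsilon,\delta)\ge c\,\frac{d+\log(1/\delta)}{\varepsilon}.$$

For the $k$-wise pattern, $d=\sum_{j>k}\binom nj(m-1)^j$. The table lists some values. Its second and third rows follow from Hoeffding's inequality.

| Independence | $d$ |
|---|---|
| $k=1$ (no assumption) | $m^n-n(m-1)-1\ge m^n/4$ |
| $k\le(1-1/m-\beta)n$ | at least $(1-e^{-2\beta^2n})\,m^n$ |
| $k\ge(1-1/m+\beta)n$ | at most $e^{-2\beta^2n}m^n$ |
| $k=n-1$ | $(m-1)^n$ |
| $m=2$, $k=n-j$, $j\ge1$ fixed | $\Theta_j(n^{j-1})$ |
| $k=n$ | $0$ |

### 4.1 Proof of the Upper Bound

We use four independent batches of $T=C(d+\log(1/\delta))/\varepsilon$ samples, one per step below. We obtain excess loss $O(\varepsilon)$ with probability $1-O(\delta)$, which suffices after rescaling.

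If $p_0p_1=0$, the aggregator $f(r)=r_1$ is optimal. We keep it as a candidate for Step 4 and assume $p_0p_1>0$ until then.

We split the experts into a group $G\in\Sigma$, handled by the product formula, and the rest, $F=[n]\setminus G$.

- **Case A:** $d=0$. Take $G=[n]$.
- **Case B:** $d\ge1$, and either $m\ge3$ or $d\ge2^{\lfloor n/2\rfloor}$. Take $G=\emptyset$. Since $d\ge(m-1)^n$, either alternative gives $nm\log(2n)=O(d)$.
- **Case C:** $m=2$ and $1\le d<2^{\lfloor n/2\rfloor}$. Let $I=\{i:[n]\setminus\{i\}\in\Sigma\}$. Obtain $G$ by removing one element from $I$, or take $G=\emptyset$ if $I$ is empty. Then $G\in\Sigma$. The sets $[n]$ and $[n]\setminus\{i\}$ for $i\notin I$ lie outside $\Sigma$, so $|F|\le d$.

**Step 1: labelling the reports.** For each expert, number the distinct report values in the first batch $1,2,\dots$, and give every unseen value the label $m$. If $m$ values were seen, unseen values have probability zero. Let $x_i$ be the label of $r_i$. Once the labelling is fixed, $x_i$ is a function of $s_i$, so the law of $x$ given $\omega$ lies in $\mathcal D_\Sigma$.

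Put $z=(r_G,x_F)$ and $f^\dagger(z)=P(\omega=1\mid z)$. In Cases A and C, $z$ determines $r$ almost surely, so $f^\dagger=f^*$.

In Case B there are at most $2^{nm}$ product sets of possible report values. One of probability below $1-\varepsilon$ contains the whole batch with probability at most $e^{-\varepsilon T}$. So, with probability $1-\delta$, the product of the sets of seen values has probability at least $1-\varepsilon$. On that set $f^\dagger=f^*$. In all cases, therefore,
$$\mathbb E(f^\dagger-f^*)^2\le\varepsilon.\tag{3}$$

**Step 2: learning how $F$ depends on $G$.** The next lemma is the core of the upper bound. It is proved in Appendices A.1 and A.2.

**Lemma 4.2.** *In Cases B and C, fix the labelling and an outcome $\omega$, and let $D$ be the law of $x$ given $\omega$. For $\eta\in(0,1)$, from $C_1(d+\log(1/\delta))/\eta$ report vectors drawn given $\omega$, one can compute at most two kernels $K(x_F\mid x_G)$ such that, with probability $1-\delta$, one of them satisfies $H^2(D,D_GK)=O(\eta)$.*

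Let $M_\omega$ be the number of samples with outcome $\omega$ in the second batch. Apply the lemma to them with $\eta_\omega=C_1(d+\log(1/\delta))/M_\omega$, or take any kernel if $\eta_\omega\ge1$. In Case A take $K\equiv1$, which is exact.

If $p_\omega\ge\varepsilon$, then $M_\omega\ge p_\omega T/2$ with probability $1-\delta$, and so $p_\omega\eta_\omega=O(\varepsilon)$. If $p_\omega<\varepsilon$, every kernel has $p_\omega H^2(D,D_GK)\le2\varepsilon$. Thus, for one of at most four pairs $(K_0,K_1)$, the distribution
$$\tilde P(z,\omega)=p_\omega\,P(r_G\mid\omega)\,K_\omega(x_F\mid x_G)$$
satisfies $H^2(P,\tilde P)=O(\varepsilon)$.

**Step 3: fitting one parameter.** For each pair define the known functions
$$w_1(z)=K_1(x_F\mid x_G)\prod_{i\in G}r_i,\qquad w_0(z)=K_0(x_F\mid x_G)\prod_{i\in G}(1-r_i).$$
The reports in $G$ are conditionally independent, so Bayes' rule gives
$$\tilde P(z,\omega)=p_\omega^{1-|G|}\,w_\omega(z)\prod_{i\in G}P(r_i).$$
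Hence the posterior under $\tilde P$ belongs to the family
$$f_\theta=\frac{\theta w_1}{\theta w_1+w_0},\qquad\theta\in(0,\infty).$$
Where both weights vanish we reset both to 1. We define $f_0$ and $f_\infty$ as limits.

**Lemma 4.3.** *Suppose that $H^2(P,\tilde P)\le\varepsilon$ and that some $f_{\theta_0}$, with $0<\theta_0<\infty$, is the posterior under $\tilde P$. From $O(\log(1/\delta)/\varepsilon)$ samples one can find $\hat\theta$ with $\mathbb E(f_{\hat\theta}-f^\dagger)^2=O(\varepsilon)$ with probability $1-\delta$.*

The proof is in Appendix A.3. We run this procedure for each pair. By (3), one of the resulting aggregators is $O(\varepsilon)$-optimal.

**Step 4: choosing a candidate.** There are at most five candidates. For each candidate $f$, the variable $X_f=(f-\omega)^2-(f^*-\omega)^2$ satisfies $|X_f|\le1$ and $\mathbb EX_f^2\le4\,\mathbb EX_f$. By Bernstein's inequality, with probability $1-O(\delta)$ each empirical mean is within $\frac12\mathbb EX_f+\varepsilon$ of $\mathbb EX_f$. The candidate with least empirical loss then has excess loss at most $3\min_f\mathbb EX_f+4\varepsilon=O(\varepsilon)$. ∎

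### 4.2 Proof of the Lower Bound

We keep track of constants, because Section 5 needs them. Fix $\gamma\in(0,1/10]$ and set
$$\alpha=2\sqrt\varepsilon,\qquad B=\{h\in V:\|h\|_\infty\le\gamma\}.$$
In the *regression problem*, $h\in B$ is unknown. A sample is a uniform $s\in[m]^n$ together with $y\in\{-1,1\}$ satisfying $\mathbb E[y\mid s]=h(s)$. An estimator $\hat h\in V$ is *successful* if, for every $h\in B$,
$$\Pr\big[\|\hat h-h\|\le(1+\gamma)\alpha\big]\ge\gamma/2.$$

**Lemma 4.4.** *If $\delta\le1-\gamma$, there is a successful estimator using $T=T_\Sigma(\varepsilon,\delta)$ samples.*

*Proof.* Let $\zeta\in(0,1/2)$ be small. Choose a distribution $\nu$ on $[m]$ with distinct masses, so close to uniform that $b=N\nu^{\otimes n}-1$ has $\|b\|_\infty\le\zeta$. Define
$$P^h(s,1)=\frac{1+b(s)+h(s)}{2N},\qquad P^h(s,0)=\frac{1-h(s)}{2N}.$$
Each conditional distribution is a product distribution plus an element of $V$, so $P^h\in\mathcal P_\Sigma$. The report $r_i=\nu(s_i)/(\nu(s_i)+1/m)$ determines $s_i$ and does not depend on $h$. Moreover,
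$$P^h(s)\ge\frac{1-\zeta}N,\qquad|2f^*-1-h|=\frac{|b|(1-h)}{2+b}\le\zeta.$$

Given regression samples, convert each $s$ to $r$, set $\omega=(1+y)/2$, and run the aggregation procedure. Its input is within total variation distance $T\zeta$ of $T$ samples from $P^h$. So its output $\hat f$ is $\varepsilon$-optimal for $P^h$ with probability at least $\gamma-T\zeta$. In that event,
$$\|2\hat f-1-h\|\le\alpha/\sqrt{1-\zeta}+\zeta.$$
Let $\hat h$ be the orthogonal projection of $2\hat f-1$ onto $V$, and take $\zeta$ small enough. ∎

**Proposition 4.5.** *There are $c_\gamma,d_\gamma>0$, depending only on $\gamma$, such that if $d\ge d_\gamma$ and $\varepsilon\le c_\gamma/\Lambda$, then every successful estimator uses more than $(1-7\gamma)^2d/\alpha^2$ samples.*

The proof is in Appendix A.4.

**Finishing the proof of Theorem 4.1.** If $d\ge d_\gamma$, $\varepsilon\le c_\gamma/\Lambda$ and $\delta\le1-\gamma$, the last two results give
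$$T_\Sigma(\varepsilon,\delta)\ge(1-7\gamma)^2\,\frac d{4\varepsilon}.\tag{4}$$
Take $\gamma=1/10$. Every $\mathcal P_\Sigma$ contains the conditionally independent distributions, so (K4) also gives $T_\Sigma=\Omega(\log(1/\delta)/\varepsilon)$. This second bound alone suffices when $d<d_{1/10}$. Otherwise take the larger of the two. ∎

The hard distributions share the same prior, the same individual signal structures and the same joint law of reports. So (4) holds even if the principal is told all of these.

## 5 The Leading Constant for General Distributions

**Theorem 5.1.** *Let $\varepsilon,\delta\in(0,1)$ and $L=\log(2/\delta)$. Then*
$$T_{\rm all}(\varepsilon,\delta)\le\frac{m^n+O(\sqrt{m^nL}+L)}{4\varepsilon}.\tag{5}$$
*Along any sequence of instances with $m^n\to\infty$, $\varepsilon\to0$, $L=o(m^n)$ and $\delta$ bounded away from 1,*
$$T_{\rm all}(\varepsilon,\delta)=(1+o(1))\,\frac{m^n}{4\varepsilon}.$$
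*The same formula holds for $T_\Sigma$ whenever, in addition, $d/m^n\to1$.*

The last condition holds for $k$-wise independence with $k\le(1-1/m-\beta)n$, $\beta>0$ fixed and $n\to\infty$. It also holds for $k=n-1$ when $m/n\to\infty$. In that case, removing any one expert makes the others conditionally independent, yet aggregation is asymptotically as costly as with no assumption.

*Proof.* Appendix B proves (5). Since $T_\Sigma\le T_{\rm all}$, this gives the asymptotic upper bound.

If $d/N\to1$, then $\Lambda\to1$, so (4) eventually applies for each small fixed $\gamma$. Letting $\gamma\to0$ gives the lower bound. For general distributions, $N-d=n(m-1)+1=o(N)$. ∎

## 6 Conclusion and Discussion

At high accuracy, the cost of learning to aggregate is proportional to the number of interaction parameters that the independence assumptions leave free. Most of these parameters involve about $(1-1/m)n$ experts at once. This is why independence of smaller groups saves almost nothing.

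**The range of $\varepsilon$.** The upper bound holds for every $\varepsilon$, and the lower bound for $\varepsilon\le c/\Lambda$. This range reaches a constant when $d=\Omega(m^n)$, and always reaches order $1/n$. We have not determined the sample complexity at constant $\varepsilon$ when $d$ is large but $d/m^n$ tends to zero.

**Other future directions.**

- *Constants for other patterns.* Bound (4) gives the constant $1/4$ for all large $d$, but we match it only when $d/m^n\to1$.
- *Computation.* The procedure behind (5) only counts outcomes. The one in Section 4.1 searches a large net, and an efficient version would be useful.
- *Multi-outcome events.* We treated binary events. The dependence on the number of outcomes under partial independence remains open.

## A Missing Proofs from Section 4

### A.1 Learning Distributions that Obey a Pattern

All diameters below refer to $H$. The *profile* of $D$ is the vector $\bar D=(D_1,\dots,D_n)\in\mathbb R^{nm}$ of its marginals. Thus $H^2(\bar D,\bar D')=\sum_iH^2(D_i,D_i')$.

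**Lemma A.1.** *Let $X$ be a set of nonnegative vectors of diameter at most $\rho$. Suppose each is within $\ell_1$-distance $\xi^2$ of an affine space $W$ of dimension $a$. For $t\in(0,1]$, $X$ is a union of at most $t^{-2a}$ sets of diameter at most $4t\rho+3\xi$.*

*Proof.* By joint convexity of $H^2$, the convex hull $Y$ of $X$ has diameter at most $\rho$. Let $Z$ be the set of points of $W$ within $\ell_1$-distance $\xi^2$ of some point of $Y$. It is bounded and convex.

For $x\in X$, choose $w_x\in W$ with $\|w_x-x\|_1\le\xi^2$, and put $Z_x=(1-t^2)w_x+t^2Z\subseteq Z$. Comparing volumes in the affine hull of $Z$, a maximal disjoint family of these sets has at most $t^{-2a}$ members.

Every $Z_x$ meets some member $Z_{x'}$ of that family. Then there are $y,y'\in Y$ such that $u=(1-t^2)x+t^2y$ and $u'=(1-t^2)x'+t^2y'$ satisfy $\|u-u'\|_1\le2\xi^2$. Convexity gives $H(x,u)\le t\rho$ and $H(x',u')\le t\rho$. So $H(x,x')\le2t\rho+\sqrt2\xi$. Group the points $x$ according to $x'$. ∎

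The next lemma needs no lower bound on the probabilities.

**Lemma A.2.** *Let $Q,Q'$ be product distributions with $\kappa=H(\bar Q,\bar Q')\le1$. Then*
$$\Big\|Q'-Q-\sum_i(Q_i'-Q_i)\otimes Q_{-i}\Big\|_1\le(13\kappa)^2,$$
*where $Q_{-i}$ is the product of the marginals other than $Q_i$.*

*Proof.* For $t\in(0,1)$ let $Q_i^t=(1-t)Q_i+tQ_i'$ and $Q^t=\bigotimes_iQ_i^t$. Under $Q^t$, the variables $X_i=(Q_i'(s_i)-Q_i(s_i))/Q_i^t(s_i)$ are independent and centered, and
$$\frac{\partial^2Q^t}{\partial t^2}=Q^t\sum_{i\ne j}X_iX_j.$$

Write $X_i=X_i'+X_i''$, where $X_i'$ is the restriction of $X_i$ to signals with $Q_i'/Q_i\in[1/4,4]$. At those signals, $(Q_i'-Q_i)^2/Q_i^t\le9(\sqrt{Q_i'}-\sqrt{Q_i})^2$. At the others, $|Q_i'-Q_i|\le3(\sqrt{Q_i'}-\sqrt{Q_i})^2$. Centering the two parts separately gives, for every $A\subseteq[n]$,
$$\mathbb E\Big|\sum_{i\in A}X_i\Big|\le\Big(\sum_i\mathbb E(X_i')^2\Big)^{1/2}+2\sum_i\mathbb E|X_i''|\le3\kappa+6\kappa^2\le9\kappa.$$

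For a uniformly random subset $A$,
$$\sum_{i\ne j}X_iX_j=4\,\mathbb E_A\Big[\sum_{i\in A}X_i\sum_{j\notin A}X_j\Big].$$
For fixed $A$ the two sums are independent. Hence $\|\partial^2Q^t/\partial t^2\|_1\le324\kappa^2$, and Taylor's formula bounds the remainder by $162\kappa^2$. ∎

**Proposition A.3.** *Suppose $[n]$ is a union of $b$ members of $\Sigma$. Let $\mathcal L$ be a known set of profiles of diameter at most $R$, lying in an affine space of dimension $a$. Let $\mathcal M=\{D'\in\mathcal D_\Sigma:\bar D'\in\mathcal L\}$. If $H^2(D,D^\circ)\le\eta<1$ for some $D^\circ\in\mathcal M$, then*
$$M=O\Big(\frac{d+a\log(2b)+\log(1/\delta)}\eta+a\log(2+R)\Big)$$
*samples from $D$ yield $\hat D$ with $H^2(D,\hat D)\le100\eta$ with probability $1-\delta$.*

*Proof.* **Covering.** Let $X\subseteq\mathcal M$ have diameter at most $\rho\le\sqrt2$, and let its profiles have diameter at most $\mu\rho$, where $\mu\ge1$. We claim that $X$ is a union of $\exp(O(d+a\log(2\mu)))$ sets of diameter at most $\rho/2$.

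Apply Lemma A.1 to the profiles, with $\xi=0$. It splits $X$ into at most $(640\mu)^{2a}$ parts whose profiles have diameter at most $\rho/160$. In each part, fix the product $Q$ of the marginals of one member. Every member is the product of its own marginals plus an element of $V$. By Lemma A.2, it is therefore within $\ell_1$-distance $(13\rho/160)^2$ of the affine space
$$Q+\Big\{\sum_iv_i\otimes Q_{-i}:v\in\mathrm{span}(\mathcal L-\mathcal L)\Big\}+V.$$
This space has dimension at most $a+d$. Lemma A.1 with $t=1/16$ splits the part into at most $16^{2(a+d)}$ sets of diameter at most $\rho/4+39\rho/160<\rho/2$. This proves the claim.

We use the claim in two ways.

- With $\rho=\sqrt2$ and $\mu=\max(1,R)$, it shows that $\mathcal M$ is a union of $e^\Gamma$ sets of diameter at most 1, where $\Gamma=O(d+a\log(2+R))$.
- If $\rho\le1$, applying (1) on each of the $b$ groups shows that $\mu=\sqrt{2b}$ is valid. So every subset of $\mathcal M$ of diameter at most $\rho\le1$ is a union of $e^\Delta$ sets of diameter at most $\rho/2$, where $\Delta=O(d+a\log(2b))$.

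**Estimation.** Let $\rho=\sqrt\eta$. Let $\mathcal Z$ be a maximal subset of $\mathcal M$ with pairwise distances greater than $\rho$. Some $D^*\in\mathcal Z$ has $H(D,D^*)\le2\rho$.

For each pair in $\mathcal Z$ at distance $\ell\ge8\rho$, run the test (K1) between the two Hellinger balls of radius $\ell/4$ around them. These balls are convex and at distance at least $\ell/2$. Output any point that wins all its tests, if there is one. If $D^*$ wins all its tests, the output is within $8\rho$ of $D^*$, and so within $10\rho$ of $D$.

For $j\ge3$, count the points of $\mathcal Z$ whose distance from $D^*$ lies in $[2^j\rho,2^{j+1}\rho)$. If $2^{j+2}\rho\le1$, there are at most $e^{(j+2)\Delta}$. Otherwise there are at most $e^{\Gamma+(j+2)\Delta}$, and $16\cdot4^j\eta>1$. Hence $D^*$ loses some test with probability at most
$$\sum_{j\ge3}\exp\big((j+2)\Delta+16\cdot4^j\eta\,\Gamma-4^j\eta M/8\big).$$
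This is at most $\delta$ once $M\ge C(\Gamma+(\Delta+\log(1/\delta))/\eta)$. ∎

### A.2 Proof of Lemma 4.2

**Case B.** Apply Proposition A.3 to the set of all profiles, with $a=n(m-1)$, $b=n$ and $R=\sqrt{2n}$. Take $K=\hat D$. The sample bound follows from $nm\log(2n)=O(d)$.

**Case C.** Every set of size at most $\lceil n/2\rceil$ lies in $\Sigma$. Otherwise its supersets, of which there are at least $2^{\lfloor n/2\rfloor}>d$, would all lie outside $\Sigma$. So we may take $b=2$.

Set aside a pilot sample of size $M=C(d+\log(1/\delta))/\eta$, with empirical marginals $\hat D_i$. Since $H^2\le\mathrm{KL}$, Chernoff's bound gives $\Pr[H^2(\hat D_i,D_i)>t]\le2e^{-Mt}$. Hence $\mathbb E\exp(MH^2(\hat D_i,D_i)/2)\le3$. The empirical marginals are independent within each of the two groups, and $|F|\le d$. So, except with probability $2\cdot3^de^{-M\eta/2}$,
$$\sum_{i\in F}H^2(\hat D_i,D_i)\le2\eta.\tag{6}$$

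For $j\in G$, let $q_j\le1/2$ be the probability under $D$ of the rarer label, and let $\pi=\prod_{j\in G}2q_j$. We build two kernels, neither of which requires knowing $\pi$.

*The first kernel works if $\pi\le\eta$.* Let $Q=\bigotimes_iD_i$ and $h=D-Q\in V$. For $j\in G$ we have $[n]\setminus\{j\}\in\Sigma$, so changing $x_j$ negates $h(x)$. Thus $|h(x)|$ does not depend on $x_G$. Let $x_G^*$ consist of the rarer labels. Since $D_G=Q_G$,
$$\|h\|_1=2^{|G|}\sum_{x_F}|h(x_G^*,x_F)|\le2^{|G|}\big(D_G(x_G^*)+Q_G(x_G^*)\big)=2\pi.$$
Take $K=\bigotimes_{i\in F}\hat D_i$. By (1) and (6), $H(D,D_GK)\le H(D,Q)+H(Q_F,K)\le2\sqrt{2\eta}$.

*The second kernel works if $\pi>\eta$.* In this case
$$\sum_{j\in G}(1-2q_j)\le\log(1/\pi)\le\log(1/\eta).\tag{7}$$
Let $U$ be the set of $j\in G$ whose report is constant in the pilot sample. Then $\Pr[j\in U]\le2e^{-Mq_j}$.

At most one $j$ has $2q_j\le\sqrt\eta$. It satisfies $2q_j>\eta$, so it lies in $U$ with probability at most $2e^{-M\eta/2}$. By (7) and Markov's inequality, the other indices contribute more than $\eta$ to $\sum_{j\in U}(1-2q_j)$ with probability at most
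$$\frac{2\log(1/\eta)}\eta\,e^{-M\sqrt\eta/2}\le2y^4e^{-yM\eta/2}\le2e^{-M\eta/2}.$$
Here $y=\eta^{-1/2}\ge1$, and we used $M\eta\ge8$. So, except with probability $4e^{-M\eta/2}$,
$$\sum_{j\in U}(1-2q_j)\le\eta.\tag{8}$$

For $j\in G\setminus U$, both report values have been seen. Let $u_j\ne v_j$ be the posterior probabilities of $\omega$ given labels 1 and 2; these are now known. From $p_\omega=u_jP(x_j=1)+v_jP(x_j=2)$ and Bayes' rule,
$$D_j(1)=\frac{u_j}{u_j-v_j}\Big(1-\frac{v_j}{p_\omega}\Big).$$
All these marginals are therefore known affine functions of the single number $1/p_\omega$.

Let $\mathcal L$ be the set of profiles $\bar D'$ such that:

- $D_j'$ is uniform for $j\in U$;
- for some common $t\in\mathbb R$, $D_j'(1)=\frac{u_j}{u_j-v_j}(1-v_jt)$ for all $j\in G\setminus U$;
- $\sum_{i\in F}H^2(D_i',\hat D_i)\le2$ and $\sum_{j\in G}H^2(D_j',\mathrm{uniform})\le\log(1/\eta)$.

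This set has affine dimension $a\le d+1$ and diameter $R\le2\sqrt{2+\log(1/\eta)}$. In particular, $a\log(2+R)=O(d/\eta)$.

To see that $D$ is close to the corresponding model, draw $x\sim D$. Independently for each $j\in U$, switch the commoner label to the rarer one with the probability that makes $x_j$ uniform. Call the resulting law $D^\circ$. Independent changes to single coordinates preserve membership in $\mathcal D_\Sigma$, and (6) and (7) give $\bar D^\circ\in\mathcal L$. Coordinate $j$ changes with probability $1/2-q_j$. So (8) gives $H^2(D,D^\circ)\le\|D-D^\circ\|_1\le\eta$.

Apply Proposition A.3 to fresh samples, and let $K$ be the conditional law of $x_F$ given $x_G$ under $\hat D$. By (2), $H^2(D,D_GK)\le400\eta$. With large enough constants, the failure probabilities sum to at most $\delta$. ∎

### A.3 Proof of Lemma 4.3

Write $f=f_{\theta_0}$. Let $\beta(z)$ be the $H$-distance between the Bernoulli laws with means $f^\dagger(z)$ and $f(z)$. By (2), after renaming $4\varepsilon$ as $\varepsilon$,
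$$\mathbb E(f-f^\dagger)^2\le\mathbb E\beta^2\le\varepsilon.$$
So it suffices to show that $\mathbb E(f_{\hat\theta}-f)^2=O(\varepsilon)$.

Put $v=\mathbb E\min(f,1-f)$ and $\sigma=\sqrt{\varepsilon v}+\varepsilon$. Pointwise, $|f^\dagger-f|\le2\beta\sqrt{\min(f,1-f)}+\beta^2$. By Cauchy–Schwarz,
$$\mathbb E|f^\dagger-f|\le2\sigma,\qquad\mathbb E|\omega-f|\le2\,\mathbb Ef(1-f)+\mathbb E|f^\dagger-f|\le2v+2\sigma.$$

Let $\Psi(\theta)$ be the empirical mean of $f_\theta-\omega$ over $T$ samples. It is continuous and nondecreasing on $[0,\infty]$. Let $\hat\theta$ be a zero of $\Psi$. If there is none, take $0$ when $\Psi>0$ and $\infty$ when $\Psi<0$.

Suppose some $\theta_+>\theta_0$ has $\mathbb E(f_{\theta_+}-f)=3\sigma$. Then $Z=f_{\theta_+}-\omega$ satisfies
$$|Z|\le1,\qquad\mathbb EZ\ge\sigma,\qquad\mathbb EZ^2\le\mathbb E|Z|\le2v+5\sigma\le7\sigma^2/\varepsilon.$$
By Bernstein's inequality, $\Psi(\theta_+)>0$, and hence $\hat\theta\le\theta_+$, except with probability $e^{-T\varepsilon/16}$. If there is no such $\theta_+$, every $\theta\ge\theta_0$ has $\mathbb E|f_\theta-f|\le3\sigma$. The same argument applies below $\theta_0$. So, with probability $1-2e^{-T\varepsilon/16}$,
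$$\mathbb E|f_{\hat\theta}-f|\le3\sigma.$$

If $v\le400\varepsilon$, then $\sigma\le21\varepsilon$ and we are done. Otherwise, exchanging the outcomes if necessary, assume $\lambda=\hat\theta/\theta_0\ge1$. Let $u=\min(\lambda-1,1)$. Then
$$f_{\hat\theta}-f\ge f_{(1+u)\theta_0}-f=\frac{uf(1-f)}{1+uf}\ge\frac u4\min(f,1-f).$$
Taking expectations gives $u\le12\sigma/v\le13\sqrt{\varepsilon/v}<1$. Thus $\lambda=1+u$, and the first inequality in the display is an equality. It follows that $\mathbb E(f_{\hat\theta}-f)^2\le u^2v\le169\varepsilon$. ∎

### A.4 Proof of Proposition 4.5

Identify $V$ with $\mathbb R^d$ by Fact 3.1, so that $h(s)=\langle h,\phi(s)\rangle$ and $\|\phi(s)\|^2=d$. Take $c_\gamma\le1/4$, so that $\alpha\le1$. Suppose a successful estimator $\hat h$ uses $T\le(1-7\gamma)^2d/\alpha^2$ samples.

**Part 1: the prior.** Draw $g\sim\mathcal N(0,\tau^2I_d)$ with $\tau^2=\alpha^2/(\gamma^2d)$. Let $h$ be the nearest point to $g$ in the closed convex set $B$, and draw the samples according to $h$.

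Each $g(s)$ has variance $\alpha^2/\gamma^2$. For small enough $c_\gamma$, the assumption $\varepsilon\le c_\gamma/\log(eN/d)$ gives
$$\Pr[|g(s)|>\gamma]\le2e^{-\gamma^4/(8\varepsilon)}\le\frac{\gamma^6d}{4N}.$$
By (K2), $\Pr[g\in B]\ge e^{-\gamma^6d/2}$. By (K3), $\mathbb E\|g-h\|^2\le\gamma^4\alpha^2$. So $\|g-h\|\le\gamma\alpha$ except with probability $\gamma^2$. Since $\hat h$ is successful,
$$\Pr\big[\|g-\hat h\|\le(1+2\gamma)\alpha\big]\ge\gamma/2-\gamma^2\ge0.4\gamma.\tag{9}$$

**Part 2: the size of the score.** The map $g\mapsto h$ is 1-Lipschitz. Its Jacobian $J$ exists almost everywhere and has operator norm at most 1. The joint density of $g$ and the samples is positive and locally Lipschitz in $g$. The gradient of its logarithm is
$$S=-\frac g{\tau^2}+J^\top Z,\qquad Z=\sum_{t=1}^T\xi_t,\qquad\xi_t=\frac{y_t\,\phi(s_t)}{1+y_th(s_t)}.$$

Given $g$, the $\xi_t$ are i.i.d. and centered, with $\|\xi_t\|^2\le2d$. Their covariance is $\mathbb E_s[\phi\phi^\top/(1-h^2)]\preceq I/(1-\gamma^2)$. Put $W=d/\alpha$. Expanding $\|Z\|^2$ into its uncorrelated diagonal and off-diagonal terms gives, conditionally on $g$,
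$$\mathbb E\|Z\|^2\le\frac{Td}{1-\gamma^2}\le(1-6\gamma)^2W^2,\qquad\mathrm{Var}\|Z\|^2\le4Td^2+3T^2d\le\frac{7W^4}d.$$
Since $(x-a)_+\le(x^2-a^2)_+/a$ for $x\ge0$ and $a>0$, we get
$$\mathbb E\big(\|Z\|-(1-6\gamma)W\big)_+\le7W/\sqrt d.$$

The variable $\|g\|/\tau^2$ is $\gamma W/\sqrt d$ times the norm of a standard Gaussian vector. So it has mean at most $\gamma W$ and standard deviation at most $\gamma W/\sqrt d$. Because $\|S\|\le\|g\|/\tau^2+\|Z\|$,
$$\mathbb E\big(\|S\|-(1-5\gamma)W\big)_+\le8W/\sqrt d.\tag{10}$$

**Part 3: integration by parts.** Let $\psi$ be the function of $\|g-\hat h\|$ that equals 1 up to $(1+2\gamma)\alpha$, equals 0 from $(1+3\gamma)\alpha$ on, and is linear in between. Let $\Phi=\psi\cdot(g-\hat h)$.

Fix the samples and the estimator's random seed. Then $\Phi$ is a compactly supported Lipschitz function of $g$, and almost everywhere
$$\operatorname{div}\Phi\ge d\psi-2/\gamma,\qquad\|\Phi\|\le(1+3\gamma)\alpha\psi.$$
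Integrate by parts in $g$, then sum over the samples and average over the seed. This gives $\mathbb E\operatorname{div}\Phi=-\mathbb E\langle\Phi,S\rangle$. By (10) and $\alpha W=d$,
$$d\,\mathbb E\psi-\frac2\gamma\le(1+3\gamma)\,d\Big((1-5\gamma)\,\mathbb E\psi+\frac8{\sqrt d}\Big)\le(1-2\gamma)\,d\,\mathbb E\psi+11\sqrt d.$$
Hence
$$\mathbb E\psi\le\frac1{\gamma^2d}+\frac6{\gamma\sqrt d}.$$
But (9) gives $\mathbb E\psi\ge0.4\gamma$. This is a contradiction once $d\ge d_\gamma$. ∎

## B Missing Proofs from Section 5

We prove (5). If $\varepsilon\ge1/4$, the constant aggregator $1/2$ is $\varepsilon$-optimal, so assume $\varepsilon<1/4$.

First use a $\mathrm{Poisson}(\lambda)$ number of samples. For a report vector $r$, let $M_r$ be its number of occurrences and $Y_r$ the sum of $2\omega-1$ over them. Use the add-one-half rule [KT81]:
$$\hat f(r)=\frac12+\frac{Y_r}{2(M_r+1)}.$$
Put $\ell_r=\lambda P(r)$, $\mu_r=2f^*(r)-1$ and $E_r=Y_r/(M_r+1)-\mu_r$. The excess loss of $\hat f$ is $\sum_rX_r/(4\lambda)$, where $X_r=\ell_rE_r^2$. There are at most $N$ terms, and they are independent by Poisson splitting.

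Fix $r$ and drop the subscript. Since $M\sim\mathrm{Poisson}(\ell)$, for every integer $j\ge1$,
$$\mathbb E\,\frac{\ell^j}{(M+1)\cdots(M+j)}=\Pr[M\ge j]\le1.\tag{11}$$
We have
$$\mathbb E[E^2\mid M]=\frac{M(1-\mu^2)+\mu^2}{(M+1)^2}\le\frac1{M+1},$$
so $\mathbb EX\le1$ by (11).

For higher moments, note that $|E|\le(|Y-M\mu|+1)/(M+1)$ and $|E|\le2$. Use the first bound and Hoeffding's inequality when $M\ge j$, and the second bound when $M<j$. This gives $\mathbb E[E^{2j}\mid M]\le(Cj/(M+j))^j$. By (11), $\mathbb EX^j\le(Cj)^j$.

The $X_r$ are thus subexponential with an absolute constant. By Bernstein's inequality, with probability $1-\delta/2$,
$$\sum_rX_r\le N':=N+C(\sqrt{NL}+L).$$
With $\lambda=N'/(4\varepsilon)$, the aggregator is $\varepsilon$-optimal on this event.

Finally, with probability $1-\delta/2$ the Poisson number of samples is at most
$$\lambda+\sqrt{2\lambda L}+L\le\frac{N+O(\sqrt{NL}+L)}{4\varepsilon}.$$
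A principal who has this many samples can therefore simulate the procedure, and she fails with probability at most $\delta$. ∎
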